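# Fully-Scalable Massively Parallel Approximation Scheme for k-Means and k-Median with Outliers in Constant Dimension, for All k and z at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $k$-means and $k$-median with $z$ outliers in the Massively Parallel Computation (MPC) model, where both $k$ and $z$ may far exceed the space of a machine. For integer points in constant-dimensional Euclidean space, we give a deterministic $(1+\epsilon)$-approximation that opens at most $k$ centers and discards exactly $z$ outliers. Centers may lie anywhere in the space. For polynomially bounded coordinates and any constants $\epsilon,\delta>0$, the algorithm uses $O(1)$ rounds, $O(n^\delta)$ local space and $\widetilde O(n)$ total space. It needs no separation or stability assumption.

The algorithm also does not need to know $k$ or $z$. One run produces a table of size $\widetilde O(n)$ that gives the optimal cost within a factor $1+\epsilon$ for all $n^2$ pairs $(k,z)$. A solution for any chosen pair is extracted in $O(1)$ more rounds.

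The main tool is a decomposition result. We construct polylogarithmically many partitions of the data. For every $(k,z)$, one of them admits a near-optimal solution that respects both budgets and serves each block with a constant number of its own centers.

## Introduction

Center-based clustering represents a dataset by $k$ centers. The $k$-center, $k$-median and $k$-means objectives measure the maximum, the sum and the sum of squares of the distances to these centers. A few noisy points can dominate each objective, so Charikar et al. (2001) proposed allowing $z$ points to be discarded. For massive data one wants MPC algorithms that are *fully scalable*, meaning that they work with local space $n^\delta$ for every constant $\delta>0$. A machine may then be unable to store either the centers or the outliers.

Wu et al. (2025) initiated the study of outliers in this setting, building on (Bateni et al. 2021; Coy, Czumaj, and Mishra 2023). For $k$-center with outliers in constant dimension, they obtain an $O(\log^* n)$-approximation in $O(\log\log n)$ rounds. Their solution uses $k\widetilde O(\log n)/\epsilon$ centers and $(1+\epsilon)z$ outliers, and their analysis assumes that the outliers are numerous and far from the inliers. They also point out that outliers obstruct the $(1+\epsilon)$-approximation for $k$-means of Cohen-Addad, Mirrokni, and Zhong (2022), which itself requires perturbation-resilient inputs.

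Without outliers, fully-scalable clustering has advanced quickly. Czumaj et al. (2025) gave a constant-round $(2+\epsilon)$-approximation for low-dimensional $k$-center. For $k$-means and $k$-median, there are constant-round bicriteria algorithms (Czumaj et al. 2024; Bhore et al. 2026) and a true constant approximation in $O(\log\log n\cdot\log\log\log n)$ rounds (Cohen-Addad, Kuhn, and Parsaeian 2026). Czumaj et al. (2026) obtained a randomized constant approximation in $O(1)$ rounds with $\widetilde O(n^{1+\delta})$ total space, even in high dimension.

With outliers, meeting both budgets is difficult even sequentially. Krishnaswamy, Li, and Sandeep (2018) obtain constant ratios by iterative LP rounding. The dynamic program of Arora, Raghavan, and Rao (1998) handles planar $k$-median with outliers, but its analysis does not cover squared distances. For $k$-means in constant dimension, the approximation schemes we are aware of use $(1+\epsilon)k$ centers (Friggstad et al. 2019) or discard $(1+O(\epsilon))z$ points (Cohen-Addad, Feldmann, and Saulpic 2021). See also (Cohen-Addad et al. 2026) for faster low-dimensional schemes.

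This leaves a basic question. In constant dimension, do outliers force a fully-scalable algorithm to give up accuracy, rounds or feasibility?

### Our Contribution

We show that for $k$-means and $k$-median they do not. Let $\mathrm{OPT}(k,z)$ be the least sum of $p$-th powers of distances attainable with $k$ centers in $\mathbb R^d$ and $z$ outliers. The cases $p=1$ and $p=2$ are $k$-median and $k$-means.

**Theorem 1.** *Fix integers $d,p\ge1$ and constants $\epsilon,\delta\in(0,1)$. Let $P$ be a multiset of $n$ points in $\{1,\dots,\Delta\}^d$, where $L=\log(n\Delta)=n^{o(1)}$. There is a deterministic MPC algorithm with local space $O(n^\delta)$ and total space $O(nL^5)$ that, given only $P$, computes in $O(1)$ rounds a table with $n$ rows of $O(L)$ words each, such that:*

1. *For all $1\le k\le n$ and $0\le z<n$, row $k$ determines a value $E(k,z)$ with $\mathrm{OPT}(k,z)\le E(k,z)\le(1+\epsilon)\mathrm{OPT}(k,z)$.*
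2. *For any given $(k,z)$, another $O(1)$ rounds output at most $k$ centers, exactly $z$ outliers, and an assignment of the other points with cost at most $E(k,z)$.*

*The total computation is $nL^{O(1)}$. The hidden constants, including this last exponent, may depend on $d,p,\epsilon,\delta$.*

Simulating the algorithm gives a deterministic near-linear-time approximation scheme for $k$-means with outliers in constant dimension, with neither budget violated. The proof has three parts.

- **Spare budget.** An optimal solution can cheaply give up centers and take in extra points. The amounts gained are, up to rounding, proportional to the numbers of centers and points that a partition could harm.
- **Independent blocks.** We partition the data into blocks that need only $O(1)$ centers each. The spare budget pays for the damage caused by the partition. The blocks then interact only through the two budgets.
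- **Exact allocation.** We distribute both budgets among the blocks in $O(1)$ rounds, for all $k$ together. Only the cost is approximated.

For $k$-center, a ratio close to $1$ with exactly $k$ centers is NP-hard even in the plane with $z=0$ (Feder and Greene 1988). Our allocation step still gives the following bicriteria bound for the problem of Wu et al. It extends a result of Czumaj et al. (2025) to outliers.

**Proposition 2.** *In the setting and within the resources of Theorem 1, given $(k,z)$, one can cover all but $z$ points by at most $(1+\epsilon)k$ balls of radius at most $(1+\epsilon)r^*$. Here $r^*$ is the optimal radius for $k$ centers in $\mathbb R^d$ and $z$ outliers.*

Several ingredients come from earlier work. The radii $r(y)$ below are a variant of those of Mettu and Plaxton (2003). Czumaj et al. (2013) used heavy quadtree cells to decompose planar facility location. Deleting optimal centers to make room for badly cut ones is an idea of Cohen-Addad, Feldmann, and Saulpic (2021). Lemma 7 is related to the random partition with which Friggstad, Rezapour, and Salavatipour (2019) analyze local search, but ours must be computed without knowing an optimal solution. The allocation step uses bi-point solutions (Jain and Vazirani 2001) and a zero-sum proximity argument of the kind in (Eisenbrand and Weismantel 2020).

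## Preliminaries

Write $|x-y|$ for Euclidean distance, $B(y,r)$ for the closed ball, and $\mathrm{cost}(I,C)=\sum_{x\in I}\mathrm{dist}(x,C)^p$. Thus $\mathrm{OPT}(k,z)$ is the minimum of $\mathrm{cost}(I,C)$ over $|C|\le k$ and $I\subseteq P$ with $|I|=n-z$. Optimal centers may be taken in the *box* $[0,\Delta]^d$.

We have $\mathrm{OPT}(k,z)=0$ exactly when the $k$ largest multiplicities in $P$ sum to at least $n-z$. Sorting settles this case for all $k$. Otherwise some cluster contains two distinct integer points, so
$$2^{-p}\le \mathrm{OPT}(k,z)\le n(\sqrt d\,\Delta)^p. \tag{1}$$

From now on, $O(\cdot)$ hides dependence on $d$ and $p$ only (and on $\delta$ in resource bounds). The notation $O_\epsilon(\cdot)$ also allows dependence on $\epsilon$. We take $\epsilon$ sufficiently small in terms of $d,p$ and prove the ratio $1+O(\epsilon)$. Powers of two may have negative exponents. A *geometric grid* is a sequence of $O_\epsilon(L)$-bit rationals whose consecutive ratios lie in $[1+\epsilon/2,1+\epsilon]$.

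**Computational Model.** A word has $O(L)$ bits. In each round a machine stores, sends and receives $O(n^\delta)$ words. Sorting, prefix sums and broadcasting take $O(1)$ rounds deterministically with linear total space (Goodrich 1999; Goodrich, Sitchinava, and Zhang 2011). Hence so do aggregation by key and batches of table lookups.

**Remark 3.** Lemmas 5, 6 and 8 concern a fixed pair $(k,z)$ with $\mathrm{OPT}=\mathrm{OPT}(k,z)>0$. We fix an optimal center set $C^*$ in the box and assign each inlier to a nearest center. The cluster of $o\in C^*$ is $S_o$, which we may assume is nonempty, and its cost is $c_o$. These objects are used only in the analysis.

## Algorithm for MPC Clustering with Outliers

The algorithm tries all relevant powers of two for a *price* $\lambda$ and a *radius* $R$. Informally, $\lambda$ is the cost of saving one center and $R^p$ is the cost of serving one more point. For each choice, it selects sites in the dense parts of the data, attaches each point to a site, and groups the sites into blocks of constant size. It then solves every block for all local budgets and combines the answers.

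### Site-Selection Algorithm

For a price $\lambda>0$ and $y\in\mathbb R^d$, let
$$r(y)=\min\{r>0: |P\cap B(y,r)|\,r^p\ge\lambda\}.$$
The function $r$ is $1$-Lipschitz. At most $\lambda/r(y)^p$ points of $P$ are at distance less than $r(y)$ from $y$.

> **Algorithm 1: Sites$(P,\lambda)$**
> 1. Call a dyadic cube $Q$ of side $s$ *heavy* if $|P\cap Q|\,s^p\ge\lambda$.
> 2. Call a heavy cube of side $s$ *eligible* if no smaller heavy cube is within distance $10\sqrt d\,s$ of it.
> 3. For each $s$, select a maximal set of eligible cubes of side $s$ with pairwise distances greater than $10\sqrt d\,s$.
> 4. For each selected $Q$, create a *site* $f$ at the coordinate-wise lower median of $P\cap Q$. Its *core* is $K_f=P\cap Q$ and its radius is $r_f=\sqrt d\,s$. Let $F$ be the set of sites.
> 5. For each $x\in P$, find $f(x)\in F$ with $|x-f(x)|\le(1+\epsilon)\mathrm{dist}(x,F)$.

**Lemma 4.** *Algorithm 1 takes $O(1)$ rounds and $O_\epsilon(nL)$ total space. For a constant $\kappa=O(1)$ with $\kappa\ge1$:*

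- *(S1) $K_f\subseteq B(f,r_f)$ and $|K_f|\,r_f^p\ge\lambda$.*
- *(S2) $|f-g|\ge10\max(r_f,r_g)$ for distinct $f,g\in F$.*
- *(S3) For every $y\in\mathbb R^d$, some $f\in F$ has $|y-f|+r_f\le\kappa r(y)$.*
- *(S4) $r_f\le\kappa r(f)$, and $f(x)=f$ for every $x\in K_f$.*

*Proof.* Properties (S1) and (S2) hold by construction.

For (S3), the ball $B(y,r(y))$ meets at most $2^d$ dyadic cubes of side $s\in[2r(y),4r(y))$. One of them contains at least $2^{-d}\lambda/r(y)^p$ points, so its ancestor of side $2^ds$ is heavy. Start at this ancestor. While the current cube is not eligible, move to a smaller heavy cube that witnesses this. The walk stops because heavy cubes have side at least $(\lambda/n)^{1/p}$. By maximality, at most one more step reaches a selected cube. The step lengths are bounded by a geometric series with sum $O(r(y))$, which proves (S3).

Applying (S3) at $y=f$ and using (S2) gives $r_f\le\kappa r(f)$. A point of $K_f$ is at distance at least $9r_f$ from every other site. This proves (S4).

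Eligible cubes satisfy $\lambda/n\le s^p<2^p\lambda$, so only $O(L)$ sides matter. The parent of a heavy cube is heavy, so step 2 only inspects $O(1)$ cubes of side $s/2$. For step 3, color the cubes periodically with $O(1)$ colors so that cubes of one color do not conflict, and process the colors in turn.

For step 5, consider each power of two $s\in[1,2\sqrt d\,\Delta]$. Keep one site in each nonempty cell of a grid whose cells have diameter between $\epsilon s/4$ and $\epsilon s/2$. Each point inspects the $O_\epsilon(1)$ cells within distance $s$, and takes the closest site found over all $s$. ∎

We now classify the optimal centers at price $\lambda$. Let $\theta=\epsilon^p/(7d^{p/2})$. A center $o\in C^*$ is

- *expensive* if $c_o>\theta\lambda$;
- *pinned to $f$* if it is not expensive and $|S_o\cap K_f|\ge\frac23|K_f|$;
- *loose* if it is neither expensive nor pinned to a site.

Suppose $o$ is pinned to $f$. At most $|K_f|/7$ points of $S_o$ are farther than $(7c_o/|K_f|)^{1/p}$ from $o$, so more than half of $K_f$ is within that distance. Since $f$ is a coordinate-wise median, (S1) gives
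$$|o-f|^p\le 7d^{p/2}\,c_o\,r_f^p/\lambda\le(\epsilon r_f)^p. \tag{2}$$
Thus a center is pinned to at most one site. Clusters are disjoint, so a site has at most one pinned center.

The next lemma produces $t$ spare centers and $u$ spare points. Either number may be zero.

**Lemma 5.** *For every $\beta\in(0,1)$ there is a constant $H=H(\beta,\epsilon,d,p)\ge1$ with the following property. There exist powers of two $\lambda,R$, integers $0\le t,u<n$, and sets $C\subseteq C^*$ and $I\subseteq P$ such that:*

- *(a) $|C|\le k-t$, $\ |I|=n-z+u$, and $\mathrm{cost}(I,C)\le(1+2\epsilon)\mathrm{OPT}$.*
- *(b) At most $\beta\,\mathrm{OPT}/\lambda$ centers of $C$ are not pinned at price $\lambda$.*
- *(c) $\lambda\le\mathrm{OPT}\le H(t+1)\lambda$ and $R^p\le\mathrm{OPT}\le H(u+1)R^p$.*
- *(d) Every point of $P$ within distance $R$ of $C$ belongs to $I$.*

*Proof.* **The price.** Let $N_{\rm exp}(\lambda)$ and $N_{\rm loose}(\lambda)$ count the expensive and the loose centers. Let $\lambda_0$ be the smallest power of two with
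$$\lambda_0N_{\rm loose}(\lambda_0)>\beta\,\mathrm{OPT}/2\qquad\text{or}\qquad\lambda_0\ge\mathrm{OPT}.$$
It exists because $N_{\rm loose}\le k$. Summing over all powers of two gives
$$\sum_\lambda\lambda N_{\rm exp}(\lambda)=\sum_{o}\ \sum_{\lambda<c_o/\theta}\lambda\le2\,\mathrm{OPT}/\theta .$$
So one of the $\lceil4/(\theta\beta)\rceil$ powers of two immediately below $\lambda_0$ has $\lambda N_{\rm exp}(\lambda)\le\beta\,\mathrm{OPT}/2$. Choose it as $\lambda$. Then (b) holds for every $C\subseteq C^*$, we have $\lambda<\mathrm{OPT}$, and $\lambda_0/\lambda$ is bounded by a constant.

**Spare centers.** If $\lambda_0\ge\mathrm{OPT}$, take $t=0$ and $C=C^*$. Otherwise $N=N_{\rm loose}(\lambda_0)$ exceeds $\beta\,\mathrm{OPT}/(2\lambda_0)$. We claim that, for a constant $c=c(d,p)>0$ and every integer $t\le cN$, one can delete $t$ centers, keep at least $n-z$ inliers, and increase the cost by at most $t\lambda_0/c$.

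In proving the claim, all radii and sites refer to price $\lambda_0$. Split the cluster of a loose center $o$ at distance $r(o)$ from $o$. Since $c_o\le\lambda_0$, this gives
$$|S_o|\,r(o)^p\le2\lambda_0. \tag{3}$$
Call a loose center $o$ *isolated* if all other centers are farther than $2\kappa r(o)$ from it.

Suppose at least $N/2$ loose centers are not isolated. Let each of them point to a nearest other center. A graph of out-degree at most one is $3$-colorable, so there are at least $N/6$ of them with no pointer between any two. Delete $t$ of these and move their clusters along the pointers. By (3), each move costs $O(\lambda_0)$.

Otherwise at least $N/2$ loose centers are isolated. For each such $o$, take the site $f$ given by (S3) at $o$. Every point of $K_f$ is within $\kappa r(o)$ of $o$, so $o$ is its unique nearest center. These cores are therefore disjoint, and the inliers in $K_f$ belong to $S_o$. As $o$ is loose, more than a third of $K_f$ consists of outliers. By (S1) and (3), $|K_f|\ge|S_o|/(2\kappa^p)$.

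Put $q=\lceil6\kappa^p\rceil$. Then $o$ can serve $\lceil|S_o|/q\rceil$ outliers of $K_f$ at cost at most $|S_o|(\kappa r(o))^p=O(\lambda_0)$. Take $(q+1)t$ isolated centers. Delete the $t$ with the smallest clusters, discard their points, and enlarge the other $qt$ clusters in this way. The number of inliers does not decrease, which proves the claim.

Apply the claim with $t=\lfloor c\min(N,\epsilon\,\mathrm{OPT}/\lambda_0)\rfloor$. This gives a set $C$ that serves $n-z$ points at cost at most $(1+\epsilon)\mathrm{OPT}$. It also gives the first half of (c) for a suitable $H$.

**Spare points.** Take the $n-z$ points nearest to $C$, and let $b_1\le\dots\le b_z$ be the distances of the others. Let $u$ be the largest index with $u\,b_u^p\le\epsilon\,\mathrm{OPT}$, or $0$ if there is none. Add the first $u$ of these points to obtain $I$. Let $R$ be the power of two with
$$R\le(\epsilon\,\mathrm{OPT}/(u+1))^{1/p}<2R.$$
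Then (a) and the second half of (c) hold, provided $H\ge2^p/\epsilon$. If $u<z$, maximality gives $b_{u+1}>R$, which proves (d). ∎

Fix these objects, and let $F$ be the set of sites at price $\lambda$. A site $f$ is *occupied* if a center of $C$ is pinned to it. We then write $\tilde f$ for that center, and otherwise we set $\tilde f=f$. The *address* of a center of $C$ is its site if it is pinned, and its own position otherwise.

For $x\in I$, let $o(x)$ be a nearest center of $C$, let $b(x)=|x-o(x)|$, and let $y(x)$ be the address of $o(x)$. Put
$$\ell(x)=b(x)+|x-f(x)|+|x-y(x)|.$$

**Lemma 6.** *If $\beta$ is small enough in terms of $\epsilon,d,p$, there are numbers $a(x)\ge b(x)$, for $x\in I$, with $\sum_{x\in I}a(x)^p\le(1+O(\epsilon))\mathrm{OPT}$ and*
$$|x-f(x)|+\epsilon r_{f(x)}\le a(x)\quad\text{unless $o(x)$ is pinned to $f(x)$.} \tag{4}$$
*Moreover, $\sum_{x\in I}\ell(x)^p=O(\mathrm{OPT})$.*

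*Proof.* Write $f=f(x)$, $o=o(x)$, $b=b(x)$ and $a_0=|x-f|+\epsilon r_f$. For any site $g\ne f$ we have $|f-g|\le(2+\epsilon)|x-g|$. So (S2) gives
$$r_f,\ r_g\le|x-g|/4. \tag{5}$$
Set $e(x)=0$ if $o$ is pinned to $f$, and $e(x)=\max\{0,a_0-(1+3\epsilon)b\}$ otherwise. Let $a(x)=(1+3\epsilon)b+e(x)$. Then (4) holds.

Suppose $o$ is pinned to $g\ne f$. By (2) and (5), $b\ge(1-\epsilon/4)|x-g|$ and $a_0\le(1+5\epsilon/4)|x-g|$. Hence $e(x)=0$ and $|x-y(x)|\le2b$.

Suppose $o$ is not pinned and $e(x)>0$. Let $g$ be the site given by (S3) at $o$. Then $|x-g|\le b+\kappa r(o)$. Also $r_f\le b+\kappa r(o)$, by (S3) if $f=g$ and by (5) otherwise. Thus $a_0\le(1+2\epsilon)(b+\kappa r(o))$, which implies
$$e(x)\le2\kappa r(o)\qquad\text{and}\qquad b\le2\kappa r(o)/\epsilon .$$
On the other hand, (S3) gives $|x-f|=O(r(x))$, and (S4) gives $r_f\le\kappa(r(x)+|x-f|)$. Therefore $b<a_0=O(r(x))$, and so $r(o)\le r(x)+b=O(r(x))$.

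Consequently, all such points $x$ for a fixed $o$ lie in $B(o,2\kappa r(o)/\epsilon)$ and have $r(x)\ge c\,r(o)$ for a constant $c=c(d,p)>0$. Cover this ball by $O(\epsilon^{-d})$ cubes of diameter $c\,r(o)/2$. A cube containing such a point holds $O(\lambda/r(o)^p)$ points. So $o$ contributes $O(\epsilon^{-d}\lambda)$ to $\sum e(x)^p$.

By Lemma 5(b), $\sum e(x)^p=O(\epsilon^{-d}\beta\,\mathrm{OPT})$. This is at most $\epsilon^p\mathrm{OPT}$ for small $\beta$, and Minkowski's inequality gives the bound on $\sum a(x)^p$.

If $o$ is not pinned to $f$, then $\ell(x)\le4a(x)$. If it is, then $\ell(x)=b+2|x-f|$, and there are two cases.

- If $|x-f|\ge r(f)$, then $|o-f|\le\epsilon\kappa r(f)\le|x-f|/2$, so $|x-f|\le2b$.
- At most $\kappa^p\lambda/r_f^p$ points have $|x-f|<r(f)$. For them use $|x-f|\le b+|o-f|$. By (2), their terms $|o-f|^p$ sum to $O(c_o)$.

Summing over all points proves the last assertion. ∎

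We fix such a $\beta$, and with it $H$.

### Block-Partition Algorithm

Let $V$ be a finite subset of the box. A *labeling* $\pi$ gives a label to every point of the box, and $V_A$ is the set of points of $V$ with label $A$. Given parameters $\gamma$ and $m$, a label $A$ *captures* a ball of radius $\rho$ if every point $v$ of the box in that ball satisfies
$$\pi(v)=A\qquad\text{or}\qquad|V_A\cap B(v,\gamma\rho)|\ge m .$$
So a capturing label may omit a location only if it has many substitutes nearby.

The construction below uses the diagonal shifts of Chan (1998) and the standard injective choice of leaf representatives in a tree (Arya et al. 1995).

**Lemma 7.** *For all $\gamma,\eta\in(0,1)$ and $m\ge2$ there is a constant $T=T(\gamma,\eta,m,d)$ with the following property. Every $V$ has a family of at most $T$ labelings such that $|V_A|\le T$ for every label $A$, and every fixed ball is captured in at least a $1-\eta$ fraction of the labelings. If the points of $V$ have $O(L)$-bit dyadic coordinates, their labels can be computed in $O(1)$ rounds with $O(|V|L)$ space per labeling.*

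*Proof.* If $|V|\le m$, use only the constant labeling. Assume $|V|>m$.

**Construction.** Let $U>\Delta$ be the next power of two, and let $D\ge4d/\eta$ be odd. Put
$$q_0=d\lceil\log_2(4D\sqrt d/\gamma)\rceil,\qquad q=q_0+m+2,\qquad J=\lceil2(q+2^q)/\eta\rceil.$$
Choose $j\in\{0,\dots,D-1\}$ and $i\in\{0,\dots,J-1\}$ uniformly.

Take the root cell $[0,2U)^d-(jU/D)(1,\dots,1)$ and halve cells recursively, cycling through the coordinates. Order $V$ by visiting first halves before second halves. A cell is *branching* if both of its halves meet $V$. The *depth* of a cell is the number of branching cells strictly containing it. A *cut cell* is a branching cell whose depth is $i$ modulo $J$.

The *delegate* of a branching cell is the first point of $V$ in its second half. Distinct cells have distinct delegates, because the cell is the smallest one containing both its delegate and the preceding point of $V$.

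Initially, label each point by the smallest cut cell containing it, or by $\bot$ if there is none. Then, for each cut cell $Z$, relabel its delegate by the smallest cut cell strictly containing $Z$, or by $\bot$.

**Size.** The branching cells are the internal nodes of a binary tree with leaf set $V$. A label corresponds to a piece of this tree of height at most $J$. Each leaf of the piece is a point of $V$ or a cut cell, and contributes at most one point. So $|V_A|\le2^J$, and we take $T=\max(2^J,DJ)$.

At most two points with initial label $A$ are relabeled. Indeed, such a point is the delegate of a cut cell $Z\supseteq A$. Either $Z=A$, or $A$ lies in the second half of $Z$ and the point is the first point of $V$ in $A$. For $A=\bot$ there is no such point.

**Capture.** Fix a ball of radius $\rho>0$, and let $s\in[2D\rho,4D\rho)$ be a power of two. If $s>U$, let $Q$ be the root. Otherwise, since $D$ is odd, the offset of the grid of side $s$ is uniform among the multiples of $s/D$. The ball then lies in one cube $Q$ of that grid with probability at least $1-2d/D\ge1-\eta/2$. Condition on such a $j$.

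Call a branching cell contained in $Q$ *shallow* if its depth is less than $\mathrm{depth}(Q)+q$. Call a point of $Q$ shallow if all branching cells within $Q$ that contain it are shallow. At most $2^q$ points of $V$ are shallow. So with probability at least $1-(q+2^q)/J\ge1-\eta/2$ over $i$, no shallow cell is a cut cell and no shallow point is relabeled.

Assume this event. Let $A$ be the smallest cut cell strictly containing $Q$, or $\bot$. Every shallow point has label $A$.

Any other point $v\in Q$ lies in a chain of $q$ shallow cells. The last $m+2$ of them are at least $q_0$ halvings below $Q$, so they have diameter at most $\gamma\rho$. In each of these cells, take the half that does not contain $v$. These $m+2$ halves are disjoint and each meets $V$.

If such a half contains a cut cell, then the delegate of a maximal one has label $A$. Otherwise all points of $V$ in that half have initial label $A$. At most two such points are relabeled in total. Hence at least $m$ halves meet $V_A$, and $A$ captures the ball.

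**Implementation.** Each point lists the cells containing it in the first $O(L)$ levels, below which no cell branches. Aggregation by cell finds the branching cells and their delegates. Each point then reads its label from its own list. ∎

We choose the remaining constants in the following order. First, $G\ge1$ is large in terms of $H$. Next, $\tau\le\epsilon^2$ is small in terms of $G,H,\epsilon$. Then $m=\lceil12H\rceil$ and $\gamma=\tau^2$. Finally, $\eta$ is small in terms of $H,\epsilon$. These choices determine $T=O_\epsilon(1)$.

> **Algorithm 2: Blocks$(P,\lambda,R)$**
> 1. Run Sites$(P,\lambda)$. Let $\sigma$ be the largest power of two that is at most $\epsilon R/(4\sqrt d)$.
> 2. If $|x-f(x)|\le\epsilon R$, let the *home* $h(x)$ be $f(x)$. Otherwise obtain $h(x)$ by rounding the coordinates of $x$ down to multiples of $\sigma$, and call it an *auxiliary site*.
> 3. Let $V$ consist of $F$ and the auxiliary sites.
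> 4. For each labeling $\pi$ from Lemma 7, output the partition of $P$ into blocks $P_A=\{x:\pi(h(x))=A\}$.

We always have $|x-h(x)|\le\min(|x-f(x)|,\epsilon R)$. An auxiliary site is at distance at least $\sigma$ from every other point of $V$, because its distance from $F$ is at least $\epsilon R/(1+\epsilon)-\epsilon R/4$. For an auxiliary site $v$, put $\tilde v=v$.

The following lemma is the main structural result.

**Lemma 8.** *For the values $\lambda,R$ of Lemma 5, some partition output by Algorithm 2 admits center sets $C_A$ in the box and subsets $I_A\subseteq P_A$ with $|C_A|\le T$ and*
$$\sum_A|C_A|\le k,\qquad\sum_A|I_A|\ge n-z,\qquad\sum_A\mathrm{cost}(I_A,C_A)\le(1+O(\epsilon))\mathrm{OPT}.$$
*Moreover, $\sum_A\sum_{x\in I_A}|x-h(x)|^p=O(\mathrm{OPT})$.*

*Proof.* Choose $\pi$ at random, and put each center of $C$ into the block given by the label of its address. We will add at most $t$ centers and discard at most $u$ points of $I$. Every other $x\in I$, or a distinct point replacing it, will be served by a center of its own block within distance
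$$a(x)+10\epsilon\,\ell(x). \tag{6}$$
The served point will also be within $\ell(x)$ of its home. Lemma 6 and Minkowski's inequality then give both cost bounds. If $|V|\le m$ there is a single block and only Step 7 is needed, so assume $|V|>m$.

**Step 1: few unoccupied sites are near $C$.** Let $X$ be the set of unoccupied $f\in F$ with $\mathrm{dist}(f,C)\le R/2$. We claim that
$$|X|\le3\,\mathrm{OPT}/\lambda\le3H(t+1). \tag{7}$$
The balls $B(f,2r_f)$ are disjoint. If the ball of $f\in X$ contains a center of $C$, that center is not pinned, by (2) and (S2). By Lemma 5(b), there are at most $\mathrm{OPT}/\lambda$ such sites.

For any other $f\in X$ we have $2r_f<\mathrm{dist}(f,C)\le R/2$. Every point of $K_f$ is then at distance between $r_f$ and $R$ from $C$. By Lemma 5(d), $K_f\subseteq I$, so $K_f$ contributes at least $\lambda$ to $\mathrm{cost}(I,C)\le2\,\mathrm{OPT}$. The cores are disjoint, and (7) follows.

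**Step 2: classifying the points.** Discard all $x\in I$ with $\ell(x)>GR$. By Lemmas 5(c) and 6, there are at most $(u+1)/4$ of them when $G$ is large.

Call a site of $V$ *crowded* if another site of $V$ is within distance $\tau R$. We take $\tau$ small enough that $4\tau GR<\sigma$. A crowded site $f$ then lies in $F$ and has $r_f\le\tau R$. Its core has at least $W=\lambda/(\tau R)^p$ points, all with home $f$.

A remaining point $x\in I$ has

- *type 1* if $h(x)\in F$ and $\mathrm{dist}(h(x),C)\le R/4$;
- *type 2* if it is not of type 1 and $h(x)$ is not crowded;
- *type 3* otherwise.

A point of type 2 or 3 either has an auxiliary home or has $b(x)\ge R/4-\epsilon R\ge R/5$. In both cases $\ell(x)>\epsilon R$. So there are $O(H\epsilon^{-p}(u+1))$ such points.

**Step 3: requests.** In Steps 4–6, a point may issue a *request* to a block $A$. A request is a ball of radius $\rho\le2\tau GR$ that contains at least $m$ sites of $V_A$. It is centered either at the home of a type 1 point or at an address $y(x)$ whose label is not $A$.

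In the latter case $|o(x)-y(x)|\le\rho$. This is trivial for an unpinned center, and follows from (2) and (S2) for a pinned one. Since $2\rho<\sigma\le R/4$, all sites in a request lie in $F$ and are within $R/2$ of $C$. So each is occupied or belongs to $X$.

After all requests are issued, scan those of each block by increasing radius, keeping each ball that is disjoint from the balls already kept for that block. If a kept ball contains no occupied site of $V_A$, open a center at one of its sites of $V_A$. This adds at most $|X|/m\le(t+1)/4$ centers overall.

Every request $B(v,\rho)$ meets a kept ball of no larger radius. The sites in that ball have $r_f\le\rho$ by (S2). Hence block $A$ has a center of the form $\tilde f$ within $4\rho$ of $v$. If $v=y(x)$, this center is within $5\rho$ of $o(x)$.

**Step 4: type 1.** Let $f=h(x)=f(x)$. If $f$ is occupied, serve $x$ by $\tilde f$. The distance is at most $a(x)$, either because $\tilde f=o(x)$ or by (2) and (4).

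Otherwise $f\in X$, and $|x-f|\le a(x)$. Let $\rho_f>0$ be the least radius for which $B(f,\rho_f)$ contains $m$ sites of $V$. If $B(f,\rho_f/\tau)$ is not captured, open a center at $f$ and serve $x$ there. The expected number of these centers is at most $\eta|X|$.

Suppose that $A$ captures this ball, so that substitutes lie within distance $\tau\rho_f$. Fewer than $m$ sites are that close to $f$, so $\pi(f)=A$. Let $y=y(x)$ and $s=|f-y|$, and note that $s\le\ell(x)\le GR$.

- If $\pi(y)=A$, serve $x$ by $o(x)$.
- If $\pi(y)\ne A$ and $s\le\rho_f/\tau$, then $B(y,\tau\rho_f)$ contains $m$ sites of $V_A$. This forces $s+\tau\rho_f\ge\rho_f$, so its radius is at most $2\tau s$. Request this ball. Then $x$ is served within $b(x)+10\tau s$.
- If $\pi(y)\ne A$ and $s>\rho_f/\tau$, consider the sites in $B(f,\rho_f)$. Either all have label $A$, or one has $m$ substitutes. In both cases $B(f,2\rho_f)$ contains $m$ sites of $V_A$, and its radius is at most $2\tau s$. Request this ball. Then $x$ is served within $a(x)+8\tau s$.

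Each case satisfies (6).

**Step 5: type 2.** The ball $B(h(x),GR)$ contains $y(x)$. If it is not captured, discard $x$. This happens with probability at most $\eta$.

If $A$ captures it, substitutes lie within $\tau^2GR\le\tau R$. As $h(x)$ is not crowded, $\pi(h(x))=A$. Either $\pi(y(x))=A$, or we can request $B(y(x),\tau R)$. So $x$ is served within $b(x)+5\tau R$. This satisfies (6), because $\tau R\le\epsilon^2R<\epsilon\,\ell(x)$.

**Step 6: type 3.** A crowded home need not belong to the capturing block, so we replace these points. Let $Y$ be their number, and assume $Y>0$. Each has $b(x)\ge R/5$. The number of points of $I$ with $b(x)\ge R/5$ is at most $Y_0=2\cdot5^p\,\mathrm{OPT}/R^p$.

Suppose first that $W<Y_0$. Open centers at the homes of type 3 points, one at a time, until at least $Y$ points of $P$ have an opened home. None of those points is served in Steps 4 or 5. Each home supplies at least $W$ points. So, for small $\tau$, the number of new centers is at most
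$$\lceil Y/W\rceil\le2Y_0/W=4(5\tau)^p\,\mathrm{OPT}/\lambda\le(t+1)/4.$$
Replace the type 3 points by $Y$ of these points. Each is served within $\epsilon R\le R/5$, so (6) holds.

Now suppose that $W\ge Y_0$. Let $x^*$ be a type 3 point with the smallest value of $b$. With probability at least $1-\eta$, some label $A$ captures $B(h(x^*),GR)$. Assume this happens.

Then some $g\in V_A$ is within $\tau R$ of $h(x^*)$, possibly $h(x^*)$ itself, and $g$ is crowded. All points of $K_g$ are within $2\tau R$ of $h(x^*)$, and hence at distance at least $R/5$ from $C$. At most $Y_0-Y$ of them are points of $I$ that are not of type 3. Since $|K_g|\ge Y_0$, at least $Y$ points of $K_g$ are not served in Steps 4 or 5. Use $Y$ of them as replacements.

As in Step 5, after at most one request, block $A$ has a center within $5\tau R$ of $o(x^*)$. Each replacement is therefore served within
$$2\tau R+\epsilon R+b(x^*)+5\tau R\le b(x^*)+2\epsilon R.$$
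This is at most (6) for every type 3 point $x$.

In both cases, each replacement is within $\epsilon R\le\ell(x)$ of its home.

**Step 7: the budgets.** The balls whose capture we tested do not depend on $\pi$. For small $\eta$, Markov's inequality and a union bound give a labeling with three properties:

- Step 4 opens at most $(t+1)/4$ centers because of uncaptured balls.
- Step 5 discards at most $(u+1)/4$ points.
- The ball of Step 6, if there is one, is captured.

In total we add at most $3(t+1)/4$ centers and discard at most $(u+1)/2$ points. These counts are integers, so they are at most $t$ and $u$. In particular, nothing is added when $t=0$ and nothing is discarded when $u=0$.

Finally, if a block has more than $T$ centers, replace them by $\{\tilde v:v\in V_A\}$. This does not increase their number, and only unpinned centers of $C$ disappear. A point $x$ that loses its center is either a replacement or was served by an unpinned $o(x)$. Serve it by $\tilde v$, where $v$ is its home. For a replacement the distance is at most $2\epsilon R\le R/5$. Otherwise it is at most $a(x)$, by (2) and (4). Thus (6) still holds. ∎

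### Budget-Allocation Algorithm

We now consider an abstract allocation problem. There are at most $n$ blocks, each with $O_\epsilon(L)$ *options* $(j,w,c)$. Such an option uses $j\in\{0,\dots,T\}$ centers and serves $w$ points at cost $c\ge0$, where $T=O_\epsilon(1)$. Every block has the options $(j,0,0)$ for all $j$.

A *selection* $\chi$ takes one option from each block. Its totals are $j(\chi)$, $w(\chi)$ and $c(\chi)$, and we assume that always $w(\chi)\le n$. We add $n$ dummy blocks having only the options $(j,0,0)$. Then any selection with $j(\chi)\le k\le n$ can be padded to $j(\chi)=k$.

**Lemma 9.** *Given $\Phi>0$, one can compute integers $M_1,\dots,M_n$ in $O(1)$ rounds and $O_\epsilon(nL^2)$ total space such that, for every $k$:*

- *(a) Every selection with $j(\chi)\le k$ and $c(\chi)\le\Phi$ has $w(\chi)\le M_k$.*
- *(b) Some selection has $j(\chi)=k$, $\ w(\chi)\ge M_k$ and $c(\chi)\le(1+7\epsilon)\Phi$. For a given $k$, it can be found in $O(1)$ rounds.*

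*Proof.* Delete all options of cost greater than $\Phi$. Put $T'=3T\cdot T!$, $\ \zeta_0=1$ and $\zeta_{i+1}=\epsilon\zeta_i/(4T')$.

For an index $0\le i<\lceil1/\epsilon\rceil$, call an option *large* if $c>\zeta_i\Phi$, *small* if $c\le\zeta_{i+1}\Phi$, and *medium* otherwise. Round large and medium costs up to multiples of $\omega=\epsilon\zeta_{i+1}\Phi$. This increases them by a factor of at most $1+\epsilon$.

A *guess* consists of $i$ and a multiple $\Phi_1\in[0,(1+\epsilon)\Phi]$ of $\omega$. There are $O_\epsilon(1)$ guesses. A selection is *admissible* for a guess if its rounded large costs total at most $\Phi_1$ and its rounded medium costs total at most $2\epsilon\Phi$. Let $c_0(\chi)$ be its total small cost, and put $\Phi_0=\Phi-\Phi_1/(1+\epsilon)$.

> **Algorithm 3: Allocate$(\Phi)$**
> 1. Take a geometric grid of multipliers $\mu$, starting at $\epsilon\Phi/n$ and ending just above $\Phi$.
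> 2. For every guess, every $\mu$ and every $k$, find an admissible $\chi_\mu$ with $j(\chi_\mu)=k$ that minimizes $c_0-\mu w$. Record only its values $c_0$ and $w$.
> 3. For every $k$, consider all convex combinations of two recorded pairs $(c_0,w)$ from the same guess that have $c_0\le\Phi_0+\epsilon\Phi$. Let $M_k$ be the largest $\lfloor w\rfloor$ among them.

**Proof of (a).** Let $\chi^*$ have $j(\chi^*)=k$ and $c(\chi^*)\le\Phi$. Put $M=w(\chi^*)$. The medium ranges for different $i$ are disjoint, so for some $i$ the medium cost of $\chi^*$ is at most $\epsilon\Phi$. Let $\Phi_1$ be its rounded large cost. Then $\chi^*$ is admissible and $c_0(\chi^*)\le\Phi_0$. So for every $\mu$,
$$c_0(\chi_\mu)+\mu\,(M-w(\chi_\mu))\le\Phi_0\le\Phi. \tag{8}$$
For the last multiplier, (8) and integrality force $w(\chi_\mu)\ge M$. If this also holds for the first multiplier, then $c_0(\chi_\mu)\le\Phi_0+\epsilon\Phi$ for that multiplier, and we are done.

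Otherwise there are consecutive multipliers $\mu<\mu'$ with $w(\chi_\mu)<M\le w(\chi_{\mu'})$. Choose $\alpha\in[0,1]$ so that
$$\alpha(M-w(\chi_\mu))=(1-\alpha)(w(\chi_{\mu'})-M)=:g.$$
The combination with weights $\alpha$ and $1-\alpha$ serves $M$ points. By (8), its small cost is at most $\Phi_0+(\mu'-\mu)g$, and $\mu g\le\Phi$. So its small cost is at most $\Phi_0+\epsilon\Phi$, and $M_k\ge M$.

**Proof of (b).** Let $\chi,\chi'$ be the selections that define $M_k$. Their per-block differences in $j$ lie in $[-T,T]$ and sum to zero. We partition the blocks into *bundles* of at most $T'$ blocks, each with total difference zero.

A block with difference zero is its own bundle. For each $v\ne0$, pack the blocks with difference $v$ into packets of $T!/|v|$ blocks. Pair positive full packets with negative ones. There remain at most $2T$ incomplete packets, whose total difference is less than $T\cdot T!$ in absolute value. So fewer than $T$ full packets remain unpaired. All leftovers together form one bundle.

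Merge all bundles that contain a large option of $\chi$ or $\chi'$. There are at most $4/\zeta_i$ of them. Every bundle now has at most $4T'/\zeta_i$ blocks, so its small cost is at most $\epsilon\Phi$ in either selection.

We may follow $\chi$ or $\chi'$ independently on each bundle. Every such hybrid uses exactly $k$ centers. Its large cost is at most $\Phi_1$ and its medium cost is at most $4\epsilon\Phi$.

By the definition of $M_k$, a fractional hybrid has $w\ge M_k$ and $c_0\le\Phi_0+\epsilon\Phi$. Minimizing $c_0$ subject to $w\ge M_k$ is a fractional knapsack problem. Sorting by extra cost per extra point solves it with at most one fractional bundle. Round that bundle to the side with larger $w$. The total cost is at most
$$\Phi_1+4\epsilon\Phi+\Phi_0+2\epsilon\Phi\le(1+7\epsilon)\Phi .$$
All of this uses only sorting and prefix sums.

**Step 2 for one $k$.** Fix a guess and $\mu$. The *value* of an option is its contribution to $c_0-\mu w$. Let $v_A(j)$ be the least value of a small option of block $A$ with $j$ centers.

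Sort the edges of the lower convex hulls of all the functions $v_A$ by slope. Take the longest prefix whose total horizontal length is at most $k$. This defines a *base selection* $\chi^0$ of small options with $k-T<j(\chi^0)\le k$. For one common number $\nu$, the base option of every block minimizes $v_A(j)+\nu j$.

Let $\chi$ be an optimal admissible selection with $j(\chi)=k$ that differs from $\chi^0$ in the fewest blocks. It has at most $q_1=\lceil4/\zeta_{i+1}\rceil$ options that are not small. Consider the other blocks in which it differs from $\chi^0$. Their differences in $j$ have a sum of absolute value at most $T(q_1+1)$. No nonempty subset of these differences sums to zero: restoring the base options there would preserve admissibility and $j$, and would not increase the value.

Order the differences by taking a positive one when the partial sum is nonpositive and a negative one otherwise, for as long as possible. Then append the rest, which all have one sign. The partial sums are distinct and lie in $[-T(q_1+1),T(q_1+1)]$. Hence $\chi$ differs from $\chi^0$ in at most $q_2=q_1+2T(q_1+1)=O_\epsilon(1)$ blocks.

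The *kind* of a change in one block consists of its difference in $j$, the class of the new option, and its rounded cost if it is not small. There are $O_\epsilon(1)$ kinds. For each kind, list the $q_2$ blocks whose best change of that kind increases the value least, or all such blocks if there are fewer.

Any change of $\chi$ in an unlisted block can be moved to an unused listed block without increasing the value. So exhaustive search over these $O_\epsilon(1)$ changes finds an optimum.

**Step 2 for all $k$.** Prefix sums over the sorted hull edges give the totals of all base selections. The base option of a block is constant on each of at most $T+1$ intervals of values of $k$. Split each interval into $O(\log n)$ dyadic intervals. For each dyadic interval and each kind, keep the best $q_2$ blocks.

Each $k$ lies in $O(\log n)$ dyadic intervals, and merging their lists gives its own lists. This takes $O(1)$ rounds and $O_\epsilon(nL)$ space. All guesses and all $O_\epsilon(L)$ multipliers are processed in parallel. ∎

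### MPC-Clustering-Outliers Algorithm

It remains to compute the options of a block, which may contain too many points for one machine.

Put $\xi=\epsilon/n$. For each site $v$, take a standard exponential grid $N_v$ of size $O_\epsilon(L)$ around $v$. It has the property that every point $y$ of the box is within $\epsilon|y-v|+\xi$ of $N_v$. Round each $x\in P$ to a nearest $\hat x\in N_{h(x)}$, and define
$$\bar d(x,o)=|\hat x-o|+2\epsilon|\hat x-h(x)|+2\xi,$$
rounded up to a multiple of $\xi$. Since $|x-\hat x|\le2\epsilon|\hat x-h(x)|+2\xi$, we have $\bar d(x,o)\ge|x-o|$.

A block has only $O_\epsilon(L)$ distinct pairs $(h(x),\hat x)$. These pairs and their multiplicities fit on one machine.

> **Algorithm 4: MPC-Clustering-Outliers$(P)$**
> 1. For each $k$, store the sum of the $k$ largest multiplicities in $P$.
> 2. Run Blocks$(P,\lambda,R)$ for all powers of two $\lambda,R$ with $\lambda,R^p\in[2^{-p}/(Hn),\,n(\sqrt d\,\Delta)^p]$.
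> 3. Let $\mathcal G$ be a geometric grid from $\xi^p$ to just above $2n(\sqrt d\,\Delta)^p$.
> 4. For each block $A$, each $j\le T$ and each $c\in\mathcal G$, create the option $(j,w,c)$. Here $w$ is the largest number of points of $P_A$ that at most $j$ centers from $\bigcup_{v\in V_A}N_v$ can serve with $\sum\bar d^{\,p}\le c$. Add the options $(j,0,0)$.
> 5. Run Allocate$(\Phi)$ for each partition and each $\Phi\in\mathcal G$. In row $k$, store $M(k,\Phi)$, the largest $M_k$ over all partitions.

*Proof of Theorem 1.* Step 1 handles all pairs with $\mathrm{OPT}(k,z)=0$. For any other pair, let $\Phi$ be the least grid value with $M(k,\Phi)\ge n-z$, and put $E(k,z)=(1+7\epsilon)\Phi$. The upper bound below shows that such a $\Phi$ exists.

**Feasibility.** Lemma 9(b) gives a selection with $k$ centers that serves at least $n-z$ points at cost at most $E(k,z)$. Since $\bar d$ never underestimates a distance, each option is realized by an actual assignment of no greater cost.

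Each block reports its centers and the number of points served for each pair $(h(x),\hat x)$. Sorting and prefix sums identify those points, and discard any surplus so that exactly $z$ points are outliers. This proves the second assertion of the theorem and $\mathrm{OPT}(k,z)\le E(k,z)$.

**Upper bound.** By (1) and Lemma 5(c), step 2 produces the partition of Lemma 8. Round each center $o\in C_A$ to $\hat o\in N_v$, where $v$ is its nearest site in $V_A$. For every $x\in P_A$,
$$|o-\hat o|\le\epsilon(|x-o|+|x-h(x)|)+\xi,$$
and therefore
$$\bar d(x,\hat o)\le(1+\epsilon)|x-o|+O(\epsilon|x-h(x)|+\xi).$$
By (1), $n\xi^p\le(2\epsilon)^p\mathrm{OPT}$. Lemma 8 and Minkowski's inequality now show that the total estimated cost is $(1+O(\epsilon))\mathrm{OPT}$.

Round the cost of each block that serves a point up to $\mathcal G$. This gives a selection with at most $k$ centers, at least $n-z$ served points, and cost $(1+O(\epsilon))\mathrm{OPT}$. By Lemma 9(a), $E(k,z)\le(1+O(\epsilon))\mathrm{OPT}$. Rescaling $\epsilon$ gives the stated ratio.

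**Resources.** There are $O_\epsilon(L^2)$ partitions and $O_\epsilon(L)$ values of $\Phi$, all processed in parallel. Each call of Allocate uses $O_\epsilon(nL^2)$ space, so the total is $O_\epsilon(nL^5)$. Every stage takes $O(1)$ rounds. Step 4 enumerates $L^{O_\epsilon(1)}$ center sets per block, and for each it serves points in order of increasing $\bar d$. The total computation is therefore $nL^{O_\epsilon(1)}$. All labelings are tried, so the algorithm is deterministic. ∎

*Proof of Proposition 2.* The case $r^*=0$ is handled by multiplicities. Otherwise $1/2\le r^*\le\sqrt d\,\Delta$. We try all $r$ in a geometric grid covering this range, and use the shifting method of Hochbaum and Maass (1985).

Let $D=\lceil2^{d+1}d/\epsilon\rceil$. Partition space into cubes of side $2Dr$, with each of the $D$ diagonal shifts by multiples of $2r$. If $r\ge r^*$, each optimal ball is cut in at most a $2d/D$ fraction of the shifts, and it meets at most $2^d$ cubes. So for some shift, giving every cube its own copies of the balls that meet it uses at most $(1+\epsilon)k$ balls.

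Round points and centers to a grid whose cells have diameter between $\epsilon r/2$ and $\epsilon r$. Each nonempty cube is now a block with $O_\epsilon(1)$ weighted points and $O_\epsilon(1)$ relevant centers. Give it the options $(j,w,0)$, where $w$ is the largest weight covered by $j$ balls of radius $(1+2\epsilon)r$ centered at grid points.

With zero costs and $\Phi=1$, Lemma 9 maximizes the coverage exactly for $\min(n,\lfloor(1+\epsilon)k\rfloor)$ centers. The least $r$ for which $n-z$ points are covered is at most $(1+\epsilon)r^*$. The original points are then covered within radius $(1+3\epsilon)r$. Rescaling $\epsilon$ completes the proof. ∎

## Conclusion

In constant dimension, $k$-means and $k$-median with outliers admit a deterministic fully-scalable approximation scheme with $O(1)$ rounds, near-linear total space, and no violation of either budget. One run also approximates the optimal cost for every pair $(k,z)$. The constants grow very quickly with $d$, $p$ and $1/\epsilon$, and the analysis allows centers anywhere in $\mathbb R^d$. Reducing these constants and treating a prescribed set of candidate centers are left open.
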